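# A Short Proof of Unbiasedness for Independent Component Analysis with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawanabe and Murata (2000) proposed a two-stage estimator for independent component analysis with additive Gaussian noise. Their main theorem assumes that the first stage, factor analysis, is exact. It states that a quartic estimating function is unbiased at every separating matrix, and that a normalization selects the true one among these matrices up to signs and order. We prove the whole theorem, for standardized sources with finite third moments, by one integration by parts and without computing any higher moment of the noise. The same identity gives their unbiased Hermite polynomials and Gaussian-moment functions. With finite fourth moments, we also show that the true root is nonsingular exactly when no two fourth moments have product 9. Under this condition and identifiability of the factor model, the estimating equations have a strongly consistent, locally unique root.

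## 1 Introduction

Independent component analysis (ICA) seeks to recover mutually independent source signals from their linear mixtures. For the noise-free model $\boldsymbol x=A\boldsymbol s$, the method of Jutten and Herault (1991) adjusts the recovered signals $y_i$ until correlations such as $\mathrm E[y_i^3y_j]$ vanish. Amari and Cardoso (1997) explained methods of this kind by estimating functions, whose means vanish at the true parameter whatever the source distributions are.

In the noisy model
$$\boldsymbol x=A\boldsymbol s+\boldsymbol\xi,$$
the recovered signals contain correlated Gaussian errors, with covariance $V=(v_{ij})$ say, and $y_i^3y_j$ is in general biased. Kawanabe and Murata (2000), cited below as KM, replaced it by
$$f_{ij}=y_i^3y_j-3v_{ij}y_i^2-3v_{ii}y_iy_j+3v_{ii}v_{ij},\qquad i\ne j. \tag{1.1}$$
Their algorithm rests on their Theorem 8, which we take as the main theorem. It says that (1.1) is unbiased at all separating matrices, and that a scale constraint picks out the true one among them.

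We know of two earlier arguments. KM write down the conditional moments of a correlated normal pair up to order four and check that the unwanted terms cancel. They then treat scalings and permutations in turn. The other argument, suggested by their final section and by Cardoso and Souloumiac (1993), rewrites $\mathrm E[f_{ij}]$ as a fourth cumulant plus a product of second-order terms. It needs the moment formula for cumulants, their additivity, and their vanishing for normal and for independent variables.

Our proof starts instead from the observation that
$$f_{ij}=y_j\,g(y_i)-v_{ij}\,g'(y_i),\qquad g(t)=t^3-3v_{ii}t. \tag{1.2}$$
After integration by parts, the second term removes the noise from the factor $y_j$. What remains of that factor is a centered source independent of $y_i$, so the mean is zero. The form of $g$ is irrelevant, and hence there is no moment calculation to do.

The integration by parts is the classical identity of Stein (1981), and its relation to Hermite polynomials is also classical. Corrections of the form "noise covariance times derivative" occur in the small-noise bias removal of Cichocki et al. (1998) and in the Gaussian moments of Hyvärinen (1999). Our contribution is to derive the theorem of KM from (1.2).

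Section 2 fixes the model and proves the only lemma. Section 3 reproves the description of all unbiased functions (Theorems 1 and 2 of KM), including a converse whose proof KM omit. Section 4.1 proves the main theorem, and does not depend on section 3. Section 4.2 corrects a nonsingularity claim made at the end of the original proof and deduces consistency. No result of KM is used in any proof.

## 2 Mathematical Preliminaries

### 2.1 The Model and Its Least Squares Decomposition

The observations $\boldsymbol x(1),\dots,\boldsymbol x(T)$ are independent copies of $\boldsymbol x=A\boldsymbol s+\boldsymbol\xi$. Here $A$ is an $n\times m$ matrix of rank $m$, and $\boldsymbol\xi\sim N(\boldsymbol 0,\Sigma)$ is independent of $\boldsymbol s$, with $\Sigma$ diagonal and positive definite. The sources have an unknown density $\kappa(\boldsymbol s)=\prod_i\kappa_i(s_i)$. As in KM, we distinguish

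- **condition I:** $\mathrm E[s_i]=0$ for all $i$;
- **condition II:** $\mathrm E[s_i]=0$ and $\mathrm E[s_i^2]=1$ for all $i$.

Put
$$V=(A^{\mathrm T}\Sigma^{-1}A)^{-1},\qquad W=VA^{\mathrm T}\Sigma^{-1},\qquad \boldsymbol y=W\boldsymbol x. \tag{2.1}$$
Since $WA=I$ and $W\Sigma W^{\mathrm T}=V$, we have
$$\boldsymbol y=\boldsymbol s+\boldsymbol\zeta,\qquad \boldsymbol\zeta=W\boldsymbol\xi\sim N(\boldsymbol 0,V). \tag{2.2}$$

### 2.2 Gaussian Integration by Parts

For a covariance matrix $V$, define operators $\delta_j$ by
$$(\delta_jg)(\boldsymbol y)=y_j\,g(\boldsymbol y)-\sum_kv_{jk}\,\partial_kg(\boldsymbol y). \tag{2.3}$$

**Lemma 1** (Stein's identity) Let $\boldsymbol\zeta\sim N(\boldsymbol 0,V)$, where $V$ may be singular. Let $g$ be continuously differentiable, with $g$ and $\nabla g$ of polynomial growth. Then for every $\boldsymbol u\in\mathbb R^m$,
$$\mathrm E[(\delta_jg)(\boldsymbol u+\boldsymbol\zeta)]=u_j\,\mathrm E[g(\boldsymbol u+\boldsymbol\zeta)]. \tag{2.4}$$

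**Proof** Represent $\boldsymbol\zeta$ as $B\boldsymbol w$, with $\boldsymbol w$ standard normal and $BB^{\mathrm T}=V$. Integration by parts in $w_l$ gives $\mathrm E[w_l\,g]=\sum_kb_{kl}\mathrm E[\partial_kg]$, all functions being evaluated at $\boldsymbol u+B\boldsymbol w$. Multiplying by $b_{jl}$ and summing over $l$ gives $\mathrm E[\zeta_j\,g]=\sum_kv_{jk}\mathrm E[\partial_kg]$, which is (2.4). □

## 3 Unbiased Functions in the Noisy ICA Model

Fix $(A,\Sigma)$. We consider the functions $f(\boldsymbol x)$, modulo null sets, for which
$$F(\boldsymbol s)=\mathrm E[f(\boldsymbol x)\mid\boldsymbol s]$$
converges absolutely for every $\boldsymbol s$. Up to a Gaussian factor, $F$ is an everywhere convergent Laplace transform, so it is continuous. The same applies to $|f|$, so $f$ is integrable whenever $\kappa$ has compact support. We call $f$ *unbiased* under condition I or II if $\mathrm E_\kappa[f]=0$ for every $\kappa$ that satisfies the condition and makes $f$ integrable.

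The residual $\boldsymbol z=\boldsymbol x-A\boldsymbol y=(I-AW)\boldsymbol\xi$ satisfies $\mathrm{Cov}(\boldsymbol z,\boldsymbol\zeta)=(I-AW)AV=0$. It is therefore independent of $(\boldsymbol s,\boldsymbol y)$, and the law of $\boldsymbol x$ given $(\boldsymbol s,\boldsymbol y)$ depends neither on $\boldsymbol s$ nor on $\kappa$. Let $\mathcal F^\perp$ be the space of functions with $\mathrm E[f\mid\boldsymbol y]=0$.

The next result is Theorem 1 of KM together with the remark following it. It parallels the description by Hoeffding (1977) of symmetric unbiased estimators of zero under moment constraints.

**Theorem 1** Under condition I, $f$ is unbiased if and only if
$$F(\boldsymbol s)=\sum_is_i\,\nu_i(\boldsymbol s_{-i}) \tag{3.1}$$
for some functions $\nu_i$ of the coordinates other than $s_i$. Under condition II, the same holds with $\sum_i(s_i^2-1)\lambda_i(\boldsymbol s_{-i})$ added to the right side. In each case, the unbiased functions form the direct sum of $\mathcal F^\perp$ and the functions of $\boldsymbol y$ whose $F$ has the stated form.

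**Proof** Let $U=\mathrm{span}\{t\}$ under condition I, and $U=\mathrm{span}\{t,t^2-1\}$ under condition II. Interpolation by an element of $U$ is uniquely possible at one node $c\neq0$ in the first case, and at two nodes with $(c-c')(cc'+1)\ne0$ in the second. Choose such nodes for each coordinate, and let $L_i$ denote interpolation in the variable $s_i$.

The operators $L_i$ commute, and $1-L_i$ annihilates $p(s_i)\nu(\boldsymbol s_{-i})$ for $p\in U$. Thus the stated form of $F$ implies, for any choice of nodes,
$$\prod_i(1-L_i)F=0. \tag{3.2}$$
Conversely, expanding (3.2) expresses $F$ as a finite sum of terms
$$\pm F(\boldsymbol c_J,\boldsymbol s_{-J})\prod_{i\in J}p_i(s_i),\qquad J\neq\emptyset,\quad p_i\in U, \tag{3.3}$$
in which the coordinates in $J$ are frozen at nodes. So (3.2) is equivalent to the stated form.

Suppose that $F$ has this form and that $f$ is integrable under $\kappa$. Draw all nodes independently, those of coordinate $i$ from $\kappa_i$. Almost surely they permit interpolation and, by Fubini's theorem, make all the sections $F(\boldsymbol c_J,\cdot)$ integrable. Each term (3.3) then has mean zero by independence. Hence $f$ is unbiased.

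Suppose next that $f$ is unbiased. We claim that
$$\int F\,\mathrm d(\rho_1\otimes\dots\otimes\rho_m)=0 \tag{3.4}$$
for all finitely supported signed measures $\rho_i$ that annihilate $U$. This suffices, because the functionals $h\mapsto((1-L_i)h)(s_i)$ are such measures, and for them (3.4) is (3.2).

If the $\rho_i$ are probability laws, let $\boldsymbol s$ have their product law. Let $\boldsymbol w$ be independent of $\boldsymbol s$, with independent uniform components of mean 0 and variance 1. Then $\sqrt{1-\varepsilon^2}\,\boldsymbol s+\varepsilon\boldsymbol w$ has a compactly supported product density satisfying the condition. Letting $\varepsilon\to0$ gives (3.4).

For the signed case, note that every real $t$ is an atom of a finitely supported law with mean 0 and variance 1. One can use the support $\{t,-1/t\}$, or $\{0,\pm\sqrt2\}$ if $t=0$. By averaging, there is such a law $\pi_i$ charging every atom of $\rho_i$. For large $M$ the measure $\rho_i+M\pi_i$ is positive, so $\rho_i$ is a linear combination of two finitely supported probability laws annihilating $U$. Multilinearity gives (3.4).

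Finally, $f=(f-\mathrm E[f\mid\boldsymbol y])+\mathrm E[f\mid\boldsymbol y]$ is the unique decomposition into an element of $\mathcal F^\perp$ and a function of $\boldsymbol y$, and the first part contributes zero to $F$. □

Let $\phi$ be the density of $N(\boldsymbol 0,V)$, and put $\widetilde D_j=\sum_kv_{jk}\partial_k$. The contravariant Hermite polynomials are defined by $\widetilde H_{\boldsymbol r}\,\phi=\prod_j(-\widetilde D_j)^{r_j}\phi$. KM find their conditional means by using a second Hermite family, a generating function and a biorthogonality lemma. Lemma 1 replaces all three.

**Corollary 2** (Theorem 2 of KM) Under condition I, the unbiased polynomials in $\boldsymbol y$ are spanned by those $\widetilde H_{\boldsymbol r}$ for which some $r_i$ equals 1.

**Proof** Since $-\widetilde D_j(g\phi)=(\delta_jg)\phi$, we have $\widetilde H_{\boldsymbol r}=\delta_1^{r_1}\cdots\delta_m^{r_m}1$. This has leading term $\boldsymbol y^{\boldsymbol r}$, so every polynomial can be written as $f=\sum a_{\boldsymbol r}\widetilde H_{\boldsymbol r}$. Repeated use of Lemma 1 gives $F=\sum a_{\boldsymbol r}\boldsymbol s^{\boldsymbol r}$. If each monomial that occurs has an exponent 1, then (3.1) holds. Conversely, if $f$ is unbiased, then $F$ is a sum of polynomials (3.3), and all their monomials have an exponent 1. □

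The necessity arguments use only compactly supported densities. Both results therefore remain valid if the sources are required to have all moments.

## 4 The Two-Stage Algorithm

From now on condition II holds, and the true parameter is written $(A^*,\Sigma^*)$. The algorithm of KM runs as follows.

1. Obtain $(A^{(0)},\Sigma^{(0)})$ by factor analysis, and form $V^{(0)},W^{(0)},\boldsymbol y^{(0)}$ from it by (2.1).

2. For an $m\times m$ matrix $Q$, put $\boldsymbol y=Q\boldsymbol y^{(0)}$ and $V=QV^{(0)}Q^{\mathrm T}$. With $f_{ij}$ as in (1.1), solve
$$\frac1T\sum_{t=1}^Tf_{ij}(t)=0,\qquad i\ne j, \tag{4.1}$$
subject to one of the two normalizations
$$\frac1T\sum_{t=1}^T\{y_i(t)^2-v_{ii}\}=1\quad\text{or}\quad\sum_jq_{ij}^2=1,\qquad i=1,\dots,m. \tag{4.2}$$
The estimate of the mixing matrix is $A^{(0)}Q^{-1}$.

The *population equations* are obtained by replacing these averages with expectations.

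### 4.1 Unbiasedness at the Separating Matrices

The main theorem is set in the limit where factor analysis is exact:
$$(A^{(0)},\Sigma^{(0)})=(A^*Q^*,\Sigma^*),\qquad Q^*\text{ orthogonal}. \tag{4.3}$$
Then $\boldsymbol x=A^{(0)}(Q^*)^{\mathrm T}\boldsymbol s+\boldsymbol\xi$. As in (2.2), it follows that
$$\boldsymbol y=\boldsymbol u+\boldsymbol\zeta,\qquad\boldsymbol u=R\boldsymbol s,\qquad R=Q(Q^*)^{\mathrm T}, \tag{4.4}$$
where $\boldsymbol\zeta\sim N(\boldsymbol 0,V)$ is independent of $\boldsymbol s$.

**Theorem 3** (Main theorem; Theorem 8 of KM) Assume (4.3), and let $\mathrm E|s_i|^3<\infty$ for all $i$, so that the means below exist. Let $Q=PDQ^*$, with $P$ any permutation matrix and $D$ any diagonal matrix. Then $\mathrm E[f_{ij}]=0$ for all $i\ne j$. Among these matrices, either population normalization selects exactly $Q^*$, up to the signs and order of its rows.

**Proof** The components of $\boldsymbol u=PD\boldsymbol s$ are independent and centered, so $u_j$ is independent of $y_i=u_i+\zeta_i$. By (1.2) and Lemma 1, applied conditionally on $\boldsymbol u$,
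$$\mathrm E[f_{ij}]=\mathrm E[u_j\,g(y_i)]=\mathrm E[u_j]\,\mathrm E[g(y_i)]=0.$$
Both $\mathrm E[\boldsymbol y\boldsymbol y^{\mathrm T}]-V$ and $QQ^{\mathrm T}$ equal $PD^2P^{\mathrm T}$. Hence either normalization says $D^2=I$. □

**Remark** The same line shows that $y_jg(y_i)-v_{ij}g'(y_i)$ is unbiased for every $g$ allowed in Lemma 1, provided that this function and $g(y_i)$ are integrable. Taking $g$ to be $(-1)^r$ times the $r$-th derivative of the $N(0,d)$ density gives the Gaussian-moment functions, which are Theorem 3 of KM.

### 4.2 Nonsingularity and Consistency

KM end their proof with two further assertions. The first is square integrability under finite eighth moments, which holds because the functions have degree at most four. The second, given without proof, is nonsingularity of the Jacobian $K$ of the population equations with respect to $Q$ at $Q^*$. This needs an extra hypothesis. The constant 9 below and the existence of spurious roots are familiar from the noise-free Jutten–Herault algorithm (Sorouchyari, 1991; see also Macchi and Moreau, 1997).

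**Theorem 4** Assume (4.3) and $\mu_i=\mathrm E[s_i^4]<\infty$ for all $i$. With either normalization, $K$ is nonsingular if and only if
$$\mu_i\mu_j\ne9\qquad\text{for all }i\ne j. \tag{4.5}$$
If (4.5) fails, then $Q^*$ is not an isolated root of the population equations.

**Proof** Since $f_{ij}=\delta_j\delta_i^31$, Lemma 1 reduces the population equations, for any $Q$, to the noise-free equations
$$\mathrm E[u_i^3u_j]=0\quad(i\ne j),\qquad (RR^{\mathrm T})_{ii}-1=0. \tag{4.6}$$
For $R=I+(e_{ij})$, the linear parts of the left sides are $3e_{ij}+\mu_ie_{ji}$ and $2e_{ii}$. The Jacobian with respect to $R$ thus splits into blocks of sizes two and one. As $Q\mapsto R$ is an isometry,
$$|\det K|=2^m\prod_{i<j}|9-\mu_i\mu_j|.$$

Now suppose, say, that $\mu_1\mu_2=9$. Take $u_1=s_1+as_2$, $u_2=bs_1+s_2$, and $u_k=s_k$ for $k\geq3$. Then
$$\mathrm E[u_1^3u_2]=\mu_1b+3a+3a^2b+\mu_2a^3=(\mu_1+3a^2)(b+3a/\mu_1),$$
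and symmetrically $\mathrm E[u_2^3u_1]=(\mu_2+3b^2)(a+3b/\mu_2)$. Both vanish on the line $b=-3a/\mu_1$. The other off-diagonal equations hold by independence. Scaling the rows of $R$ to unit length gives a curve of roots through $Q^*$. □

**Remark** Condition (4.5) can fail for non-normal sources. Standardized uniform and $\chi^2_6$ variables have fourth moments $9/5$ and $5$.

**Remark** For $m\geq2$, the restriction to the matrices $PDQ^*$, present both in the statement of KM and in Theorem 3, cannot be dropped. Take $u_1=s_1+as_2$, $u_2=s_1-as_2$, and $u_k=s_k$ for $k\geq3$. Then $\mathrm E[u_1^3u_2]=\mathrm E[u_2^3u_1]=\mu_1-a^4\mu_2$. Choosing $a^4=\mu_1/\mu_2$ and scaling the rows gives a root that does not separate the sources.

We finally remove the idealization (4.3), by standard compactness and implicit function arguments. Put $S=T^{-1}\sum_t\boldsymbol x(t)\boldsymbol x(t)^{\mathrm T}$ and $\Psi=AA^{\mathrm T}+\Sigma$. Let $(A^{(0)},\Sigma^{(0)})$ be a global minimizer of the least squares or the likelihood criterion,
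$$\mathrm{tr}(S-\Psi)^2\qquad\text{or}\qquad\mathrm{tr}(S\Psi^{-1})-\log\det(S\Psi^{-1})-n. \tag{4.7}$$
The minimum is over $n\times m$ matrices $A$ and nonnegative diagonal matrices $\Sigma$, with $\Psi$ nonsingular in the second case. The factor model is called *identifiable* if the only such pairs with $\Psi=\Psi^*:=A^*(A^*)^{\mathrm T}+\Sigma^*$ are $(A^*O,\Sigma^*)$ with $O$ orthogonal.

**Theorem 5** Assume that the factor model is identifiable, and that the sources have finite fourth moments satisfying (4.5). Then there is a neighborhood of $A^*$ with the following property. Almost surely, for all large $T$, the equations (4.1) and (4.2) yield exactly one estimate $\widehat A$ in this neighborhood, and $(\widehat A,\Sigma^{(0)})\to(A^*,\Sigma^*)$.

**Proof** Almost surely, the sample moments of $\boldsymbol x$ up to order four converge to their expectations. We work on this event.

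The second criterion in (4.7) equals $\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues of $S^{1/2}\Psi^{-1}S^{1/2}$. Thus both criteria are nonnegative. Their minima are bounded by their values at $\Psi^*$, which tend to zero. In either case the fitted $\Psi$ therefore tends to $\Psi^*$.

The trace of the fitted $\Psi$ bounds $(A^{(0)},\Sigma^{(0)})$, and by identifiability every limit point has the form $(A^*O,\Sigma^*)$. Hence $\Sigma^{(0)}\to\Sigma^*$ and $A^{(0)}O_T\to A^*$ for suitable orthogonal $O_T$. Replacing $(A^{(0)},Q)$ by $(A^{(0)}O_T,QO_T)$ changes neither the equations nor the estimate. So we may assume $A^{(0)}\to A^*$.

Write the equations as $\Phi(Q,\tau_T)=0$, where $\tau_T$ collects $A^{(0)}$, $\Sigma^{(0)}$ and the sample moments, and let $\tau^*=\lim\tau_T$. The map $\Phi$ is smooth near $(I,\tau^*)$, and $\Phi(\cdot,\tau^*)=0$ is the population system with $Q^*=I$. By Theorems 3 and 4, $I$ is a nonsingular root of this system. The implicit function theorem gives a fixed neighborhood $\mathcal N$ of $I$ that contains exactly one root $Q_T$ for large $T$, and $Q_T\to I$. Hence $\widehat A=A^{(0)}Q_T^{-1}\to A^*$.

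Any estimate $A=A^{(0)}Q^{-1}$ satisfies $Q^{-1}=W^{(0)}A$, and $W^{(0)}$ converges to a fixed left inverse of $A^*$. For large $T$, an estimate in a sufficiently small fixed neighborhood of $A^*$ must therefore have $Q\in\mathcal N$. This proves uniqueness. □

## 5 Discussion

The main theorem of KM has been reduced to the factorization (1.2) and one integration by parts. The proof uses neither Gaussian fourth moments nor cumulants, and it treats all scalings and permutations at once. It also shows that the quartic functions, the Hermite polynomials and the Gaussian-moment functions, which KM treat separately, are unbiased for the same reason. Under conditional expectation, $\delta_j$ becomes multiplication by the $j$-th source.

The restrictions in section 4.2 come from the estimating equations themselves. By (4.6), the noise correction restores the cubic Jutten–Herault equations exactly, including their degenerate case and their spurious roots. Theorem 5 accordingly concerns the root near the true parameter. Finding that root in practice requires a suitable initial estimator, which we have not studied here.
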